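# Optimal Nonparametric Estimation of First-Price Auctions with Vanishing Densities and Unbounded Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guerre, Perrigne, and Vuong (2000) obtained the optimal uniform rate $(L/\log L)^{R/(2R+d+3)}$ for estimating an $R$-smooth density of private values from $L$ first-price auctions with $d$ covariates. Their result concerns inner compact subsets of a compact support on which the density is bounded away from zero. We keep their smoothness conditions, allow zeros, gaps, and unbounded values, and assume an upper tail of order at most $v^{-p}$. Their rate remains the minimax rate if and only if $p\ge 2+2/R$. For smaller $p$ the minimax rate is $(L/\log L)^{R/(R+d+3+2(R+1)/p)}$, without the logarithm if $d=0$. With $I$ bidders, these rates hold up to the unknown boundaries of the support if $d\le 2(I-1)(R+1)$, or if the density is bounded away from zero at the lowest value. For every $d$ they hold above any fixed quantile. The estimators are of minimum distance type and are not designed for computation.

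KEYWORDS: First-price auctions, independent private values, minimax rates, vanishing density, heavy tails, minimum distance estimation.

## 1. INTRODUCTION

THE NONPARAMETRIC ANALYSIS of first-price auctions rests on a theorem of Guerre, Perrigne, and Vuong (2000, hereafter GPV). They showed that the density of private values can be estimated from bids at the uniform rate $(L/\log L)^{R/(2R+d+3)}$, and at no faster rate. The theorem assumes that the density is bounded away from zero on a compact support, and it leaves out a neighborhood of the boundary. These conditions exclude the lognormal, exponential, and Pareto distributions, as well as mixtures with separated components. Indeed, GPV truncate a lognormal distribution at both ends in their Monte Carlo study.

Later work has refined the theorem in several ways. Marmer and Shneyerov (2012) attain the same rate with a quantile-based estimator. Ma, Marmer, and Shneyerov (2019) establish asymptotic normality of the GPV estimator and construct confidence bands. Hickman and Hubbard (2015) replace trimming by boundary correction. Gimenes and Guerre (2022) estimate the value quantile function at all quantile levels when values are bounded. Luo and Wan (2018) and Pinkse and Schurter (2019) exploit the monotonicity of the strategy, and the latter allow the density to vanish at the lowest value for some results. Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis (2022) give finite-sample bounds in weak metrics for asymmetric bidders with bounded values. We know of no optimal uniform rate for the density that allows interior zeros or unbounded values.

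This paper asks two questions: (i) Does the GPV rate require a lower bound on the density? (ii) Does it require bounded values?

The answer to the first is no, with one qualification. Our estimator needs no knowledge of the support or of the zeros, and its error is controlled up to the boundaries. The qualification arises when $d>2(I-1)(R+1)$, which takes at least five continuous covariates. We then either exclude an arbitrarily small fixed fraction of the lowest values, or assume that the density is bounded away from zero at the lowest value.

The answer to the second depends on the tail. Over smooth distributions with $1-F(v|x)\le Mv^{-p}$, the GPV rate is attainable exactly when $p\ge 2+2/R$. For a once differentiable density, a bounded conditional fourth moment is therefore enough. Below the threshold we determine the slower minimax rate. The threshold is created by equilibrium bidding: when values are observed, the uniform rate of kernel density estimation does not depend on the tail (Giné and Guillou (2002)).

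The main difficulty is that the inverse bidding strategy is not smooth at a zero of the density and jumps across a gap. With covariates, these singularities lie on unknown surfaces. We therefore do not smooth the bid density. We show instead that two smooth value distributions that differ must give detectably different probabilities to some set of bids and covariates described by three polynomial inequalities.

Several ingredients are known. Minimum distance estimation over a class of sets is due to Yatracos (1985); see also Devroye and Lugosi (2001) and, for sup-norm estimation of an observed density, Maillard (2025). Bierens and Song (2012) estimate an auction model by matching bid distributions. Reducing a rate to a stability inequality follows Donoho and Liu (1991). Patschkowski and Rohde (2016) study the gain in precision where an observed density is small. The new elements here are the stability inequality for the auction model and the matching lower bound for heavy tails.

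Section 2 presents the model and the equilibrium restrictions that we use. Section 3 gives the lower bound, the estimator, and its convergence rate. Section 4 treats a binding reservation price, and Section 5 concludes. Most proofs are collected in three appendices.

## 2. MODEL AND EQUILIBRIUM RESTRICTIONS

### 2.1. *The Auction Model*

An object with characteristics $x\in\mathcal X=[0,1]^d$ is offered to $I\ge2$ risk neutral bidders. Put $m=I-1$. Private values are independent draws from a distribution $F(\cdot|x)$ on $[0,\infty)$ with density $f(\cdot|x)$. Until Section 4 the reservation price does not bind. Where $F(v|x)>0$, the symmetric equilibrium bid is (Riley and Samuelson (1981))

$$s(v,x)=v-\frac{\Pi(v|x)}{F(v|x)^m},\qquad \Pi(v|x)=\int_0^vF(u|x)^m\,du. \tag{1}$$

Let $G(\cdot|x)$ be the distribution of the bid $B=s(V,x)$, and $g(\cdot|x)$ its density. With a prime denoting a derivative in $v$,

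$$s'=m(v-s)\frac fF,\qquad v=b+\frac{G(b|x)}{m\,g(b|x)}\quad\text{at } b=s(v,x). \tag{2}$$

The second relation is the GPV inversion formula. It holds where $f$ is continuous and positive.

### 2.2. *Restrictions That Do Not Require a Positive Density*

We fix $x$ and omit it. An atom at zero is allowed for use in Section 4.

**PROPOSITION 1:** *Let $F$ be a distribution on $[0,\infty)$ with no atom except possibly at $0$, and let $F(v)>0$.*

(i) *The strategy $s$ is nondecreasing, and $\{B\le s(v)\}=\{V\le v\}$ almost surely.*

(ii) *The payoff $b\mapsto(v-b)G(b)^m$ is nondecreasing for $b\le s(v)$ and nonincreasing for $b\ge s(v)$. Its maximum is $\Pi(v)$.*

(iii) *For $a\le b$,*
$$m\,E[(V-B)\mathbb 1(a<B\le b)]\le\int_a^bG(y)\,dy,$$
*with equality if $b\le s(v)$.*

These are familiar properties, stated without regularity conditions. Part (iii) is an integrated first-order condition, as in Luo and Wan (2018). The proof uses the quantile representation in Gimenes and Guerre (2022).

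## 3. ASYMPTOTIC PROPERTIES

### 3.1. *Regularity Assumptions*

We observe $(X_l,B_{1l},\dots,B_{Il})$ for $l=1,\dots,L$. The number of bidders is fixed. If it varies over a finite set, the results apply to each subsample. Let $R\ge1$ and $M\ge1$ be integers, and let $p>0$. Cubes are closed, with edges parallel to the axes. If $d=0$, then $\mathcal X$ is a point, which we regard as a cube of any side and of volume one.

**ASSUMPTION A1:** *The auctions are i.i.d. Given $X_l$, the values $V_{il}$ are i.i.d. as $F(\cdot|X_l)$, and $B_{il}=s(V_{il},X_l)$. For every cube $Q\subset\mathcal X$, $\Pr(X_l\in Q)\ge \mathrm{vol}(Q)/M$.*

**ASSUMPTION A2:** *There are functions $0\le\underline v<\bar v$ on $\mathcal X$ such that:*

(i) *$\underline v$ and its partial derivatives up to order $R+1$ are continuous and bounded by $M$, and $\bar v$ either has the same properties or is identically $+\infty$;*

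(ii) *each $F(\cdot|x)$ is continuous, with $F(\underline v(x)|x)=0$, $F(\bar v(x)|x)=1$, and $F(M|x)\ge1/2$;*

(iii) *on $S(F)=\{(v,x):\underline v(x)<v<\bar v(x)\}$, the partial derivatives of $F$ up to order $R+1$ are continuous and bounded by $M$.*

**ASSUMPTION A3:** *For all $v>0$ and $x\in\mathcal X$, $1-F(v|x)\le Mv^{-p}$.*

We call $(F,\underline v,\bar v)$ a *structure*, denote it by $F$, and call $S(F)$ its *domain*. The density may jump at the boundary of the domain and may vanish anywhere inside it. Let $\mathcal F(M)$ be the set of structures satisfying A2. Let $\mathcal F^+(M)$ be the subset for which $f(\underline v(x)+|x)\ge1/M$ for all $x$. Both sets increase with $M$. Assumption A2 implies that $\bar v-\underline v\ge1/M$ and that $F$ is Lipschitz on $\mathbb R\times\mathcal X$, with a constant depending only on $(d,M)$.

By Lemma A1 of GPV, a distribution satisfying their assumptions belongs to $\mathcal F^+(M)$ and satisfies A3, for any $p$, once $M$ is large. So do exponential and Pareto distributions with smooth parameters, for suitable $p$. Lognormal distributions and smooth mixtures with gaps belong to $\mathcal F(M)$.

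Below, $c$, $C$, and $L_0$ denote positive constants that may change from line to line. They depend only on $(d,R,I,M,p)$, and on the quantile level $\alpha_0$ where it appears. Define

$$\kappa=\max\Big\{0,\ \frac{2(R+1)}p-R\Big\},\qquad h_L=\Big(\frac{\log L}L\Big)^{1/(2R+d+3+\kappa)}. \tag{3}$$

Thus $\kappa=0$ exactly when $p\ge2+2/R$. Let $h_L^*=h_L$, except that $h_L^*=L^{-1/(2R+3+\kappa)}$ when $d=0$ and $\kappa>0$.

### 3.2. *A Bound on the Uniform Convergence Rate*

**THEOREM 1:** *Let $X_l$ be uniform on $\mathcal X$, let $M$ be large enough given $(d,R,I,p)$, and let $\alpha_0\in[0,1)$. Under A1, for $L\ge L_0$,*
$$\inf_{\tilde f}\ \sup_F\ \Pr{}_F\Big(\sup_{S(F)\cap\{F\ge\alpha_0\}}|\tilde f-f|\ge c\,(h_L^*)^R\Big)\ge\frac12 .$$
*The infimum is over all estimators, and $F$ ranges over the structures in $\mathcal F^+(M)$ that satisfy A3. The same holds for the loss $\sup|\tilde F-F|$ with $(h_L^*)^{R+1}$ in place of $(h_L^*)^R$.*

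The following calculation, made rigorous in Appendix B, explains the rate. Perturb the density by $h^R$ on a cube of side $h$. Suppose that on this cube the density is of order $\bar f$ and the markdown $v-s$ is of order $\mu$. A suitable perturbation changes the law of one auction by a Kullback–Leibler divergence of order at most

$$\frac{h^{2R+d+3}}{\bar f\mu^2}. \tag{4}$$

A small density thus makes the perturbation easier to detect, while a large markdown makes it harder. In the upper tail $\mu$ is of order $v$. Assumption A3 permits a bump of height $h^R$ and width $h$ at $v=h^{-(R+1)/p}$. There $\bar f\mu^2=h^{R-2(R+1)/p}$, which diverges exactly when $p<2+2/R$.

### 3.3. *Construction of the Estimator*

Let $D=IR$. Let $\mathcal A$ be the class of sets of points $(b,x)\in[0,\infty)\times\mathcal X$ defined by requiring that $x$ lie in a closed rectangle and that at most three inequalities of the form
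$$\pi_1(x)b+\pi_0(x)\ge0\qquad\text{or}\qquad\pi_1(x)b+\pi_0(x)>0$$
hold. Here $\pi_0$ and $\pi_1$ are polynomials of degree at most $D$. For two distributions of $(B,X)$, put
$$\rho(P,P')=\sup_{A\in\mathcal A}\big|\sqrt{P(A)}-\sqrt{P'(A)}\big| .$$
Every set in $\mathcal A$ is a pointwise limit of sets with rational parameters, so the supremum can be taken over a countable class. Write $P\psi=\int\psi\,dP$. If $\psi=\int\mathbb 1_{A_y}\Lambda(dy)$ for sets $A_y\in\mathcal A$ and a positive measure $\Lambda$ of mass $|\Lambda|$, then the triangle inequality in $L^2(\Lambda)$ gives

$$\big|\sqrt{P\psi}-\sqrt{P'\psi}\big|\le\rho(P,P')\sqrt{|\Lambda|}. \tag{5}$$

Let $\hat P$ be the empirical distribution of the $IL$ pairs $(B_{il},X_l)$, and $\hat\nu$ that of the $X_l$. For a structure $F'$, let $P_{F'}$ be the law of $(B,X)$ when $X$ is drawn from $\hat\nu$ and $B$ is the equilibrium bid under $F'$. We say that $F'$ is *accepted* if

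$$\rho(\hat P,P_{F'})\le\tau_L\equiv8\sqrt{(N_0+5)\frac{\log L}L},\qquad N_0=2d+6\binom{d+D}d. \tag{6}$$

The functions $(G,\underline v,1/\bar v)$ associated with a structure are continuous on the compact set $[0,\infty]\times\mathcal X$ (see Appendix A.1). Hence each $\mathcal F(k)$ contains a sequence $F_{k1},F_{k2},\dots$ that is dense for uniform convergence of these three functions. Fix such sequences, and order all the $F_{kj}$ lexicographically in $(k,j)$.

The estimator $\hat F$ is the first accepted structure. The estimator $\hat f(v|x)$ is the density at $(v,x)$ of the first accepted structure whose domain contains $(v,x)$. Each is set to zero if there is no such structure. On the domain of $\hat F$, therefore, $\hat f$ is the density of $\hat F$. The estimators $\hat F^+$ and $\hat f^+$ are defined in the same way from the sets $\mathcal F^+(k)$. These estimators use $R$, but not $M$, $p$, or the support.

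### 3.4. *Uniform Consistency and Optimality*

We need two preliminary results. The first is deterministic and is the main step of the paper.

**PROPOSITION 2:** *Let $F_1,F_2\in\mathcal F(M)$, and let at least one of them satisfy A3. Let $P_j$ be the law of $(B,X)$ under $F_j$ when $X$ has distribution $\nu$. Suppose that, for some $\tau\in(0,c]$,*

$$\rho(P_1,P_2)\le\tau,\qquad \mathrm{vol}(Q)\le2M\{\nu(Q)+\tau^2\}\quad\text{for all cubes }Q\subset\mathcal X. \tag{7}$$

*Put $h_\tau=\tau^{2/(2R+d+3+\kappa)}$. If $d\le2m(R+1)$, or if both structures are in $\mathcal F^+(M)$, then*
$$\sup_{\mathbb R\times\mathcal X}|F_1-F_2|\le Ch_\tau^{R+1},\qquad\sup_{S(F_1)\cap S(F_2)}|f_1-f_2|\le Ch_\tau^R .$$
*Without either condition, for any $\alpha_0\in(0,1)$, the second bound holds at the points where $\max(F_1,F_2)\ge\alpha_0$.*

The second result controls the sampling error.

**PROPOSITION 3:** *Under A1, for $L\ge L_0$, with probability at least $1-L^{-2}$,*
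$$\rho(\hat P,P_F)\le\tfrac34\tau_L,\qquad\mathrm{vol}(Q)\le2M\{\hat\nu(Q)+\tau_L^2\}\quad\text{for all cubes }Q\subset\mathcal X.$$

We can now state the main result.

**THEOREM 2:** *Under A1–A3, for $L\ge L_0$, the following hold outside an event of probability at most $L^{-2}$.*

(i) *If $d\le2(I-1)(R+1)$, then*

$$\sup_{S(F)}|\hat f-f|\le Ch_L^R,\qquad\sup_{\mathbb R\times\mathcal X}|\hat F-F|\le Ch_L^{R+1}. \tag{8}$$

(ii) *For every $d$ and any given $\alpha_0\in(0,1)$, $|\hat f-f|\le Ch_L^R$ on $S(F)\cap\{F\ge\alpha_0\}$.*

(iii) *For every $d$, if $F\in\mathcal F^+(M)$, then $(\hat f^+,\hat F^+)$ satisfies (8).*

Under the assumptions of GPV, with a given number of bidders, part (iii) applies with $\kappa=0$. By the Borel–Cantelli lemma it gives their almost sure rate on the whole interior of the support. Parts (i) and (ii) impose no lower bound on the density. All the bounds are uniform over the class, and the same estimator attains them for every $p$.

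PROOF OF THEOREM 2: Work on the event of Proposition 3. The sections at fixed $x$ of sets in $\mathcal A$ are intervals. Hence $\rho(P_F,P_{F'})^2\le2\sup|G-G'|$, where $G'$ is the bid distribution under $F'$. It follows that every $F_{Mj}$ close enough to $F$ is accepted. For a given $(v,x)\in S(F)$, every $F_{Mj}$ close enough to $F$ also has $(v,x)$ in its domain.

Therefore the structure $F'$ that defines $\hat F$, or the one that defines $\hat f(v|x)$, exists and lies in $\mathcal F(k)\subset\mathcal F(M)$ for some $k\le M$. It satisfies $\rho(P_F,P_{F'})\le2\tau_L$. Proposition 2 with $\nu=\hat\nu$ and $\tau=2\tau_L$ gives (i) and (ii). The same argument within $\mathcal F^+(M)$ gives (iii). *Q.E.D.*

Theorems 1 and 2 match unless $d=0$ and $\kappa>0$, when they differ by a logarithmic factor. That factor can be removed if $p$ is known.

**THEOREM 3:** *Let $d=0$, $\kappa>0$, and $\varepsilon>0$. There are estimators, depending on $p$ and $\varepsilon$, with the following property. Under A1–A3 and for $L\ge L_0$, (8) holds with $h_L^*$ in place of $h_L$, with probability at least $1-\varepsilon$. Here $C$ and $L_0$ also depend on $\varepsilon$.*

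## 4. A BINDING RESERVATION PRICE

Suppose now that the seller announces a reservation price $r(x)$, where the function $r$ and the number $I$ of potential bidders are known. The lower limit of the integral in (1) becomes $r(x)$. Record a bid of $r(X_l)$ for each bidder who stays out, and subtract $r(X_l)$ from all bids. The resulting data follow (1) with $F$ replaced by
$$F^r(v|x)=F(r(x)+v|x),\qquad v\ge0,$$
which has an atom at zero. Representing a reservation price by an atom is standard; see Pinkse and Schurter (2019).

Let $\mathcal F^r(M)$ be the set of structures on $[0,\infty)$ that satisfy A2 with $\underline v=0$ and $\bar v\ge1/M$, except that continuity is required only on $[0,\infty)$ and $F(0|x)=0$ is replaced by $F(0|x)\ge1/M$. Under Assumptions A2 and A5 of GPV, $F^r$ belongs to this set for some $M$.

**THEOREM 4:** *Replace $\mathcal F(\cdot)$ and $\mathcal F^+(\cdot)$ by $\mathcal F^r(\cdot)$ in the assumptions and in the estimators. Then Theorems 1, 2(i), and 3 hold for $F^r$, and Theorem 2(i) needs no restriction on $d$.*

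The density is thus estimated at the optimal rate on the whole part of its domain above the reservation price, again without a lower bound on the density.

## 5. CONCLUSION

The GPV rate survives zeros and gaps in the value density. It survives unbounded values exactly when the tail exponent is at least $2+2/R$, and we have determined the minimax rate for all smaller exponents.

Two questions remain open. First, our estimator searches over a dense set of structures, and we do not provide a practical algorithm. Second, suppose that the reservation price does not bind, that $d>2(I-1)(R+1)$, and that the density may vanish at the lowest value. We have then proved the rate only above a fixed quantile, and we do not know whether it extends to the whole lower tail.

## APPENDIX A: PROOFS OF MATHEMATICAL PROPERTIES

The two lemmas stated here are proved in Appendix C.

### A.1. *Equilibrium Restrictions*

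PROOF OF PROPOSITION 1: Let $\mathsf v$ be the quantile function of $F$, and write $V=\mathsf v(U)$ with $U$ uniform on $(0,1)$. Put
$$\mathsf b(y)=y^{-m}\int_0^y\mathsf v(z)\,dz^m=\int_0^1\mathsf v(yz)\,dz^m,\qquad\bar b=\mathsf b(1)\le\infty.$$
Since $\Pi(v)=\int_0^{F(v)}(v-\mathsf v(z))\,dz^m$, we have $s(v)=\mathsf b(F(v))$. The function $\mathsf b$ is continuous. It vanishes on $(0,F(0)]$ and is strictly increasing thereafter. Hence $B=\mathsf b(U)$, and (i) follows.

If $G(b)>0$, then $\mathsf b(G(b))=\min(b,\bar b)$. Thus, for every $b$,
$$(v-b)G(b)^m=\int_0^{G(b)}(v-\mathsf v(z))\,dz^m-(b-\bar b)_+ .$$
The integrand is nonnegative exactly when $z\le F(v)=G(s(v))$, and $s(v)\le\bar b$. This gives (ii).

Finally, $m(\mathsf v(y)-\mathsf b(y))=y\,\mathsf b'(y)$ almost everywhere. Therefore
$$m\,E[(V-B)\mathbb 1(B\le b)]=\int_0^{G(b)}y\,d\mathsf b(y)=\int_{-\infty}^{\min(b,\bar b)}G(y)\,dy,$$
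which gives (iii). *Q.E.D.*

This representation also yields the continuity used in Section 3.3. If $x_n\to x$, the value quantile functions converge almost everywhere and are uniformly bounded on each $(0,y]$ with $y<1$. So the functions $\mathsf b$ converge on $(0,1)$, and the bids converge in law. Since $G(\cdot|x)$ is continuous on $[0,\infty]$ and $G(0|x_n)=F(0|x_n)\to G(0|x)$, monotonicity makes the convergence of $G(\cdot|x_n)$ uniform.

### A.2. *Stability*

We use a standard consequence of Taylor's formula and Markov's inequality for polynomials. On an interval of length $\ell$,

$$\sup|\varphi'|\le C\big(\ell^{-1}\sup|\varphi|+\ell^R\sup|\varphi^{(R+1)}|\big). \tag{A.1}$$

**LEMMA A1:** *There is $\theta=\theta(d,D)\in(0,1)$ with the following property. Let $\varphi$ be continuous on a cube of dimension at most $d+1$, with sup-norm $\|\varphi\|$, and let it be uniformly within $\|\varphi\|/8$ of a polynomial of degree at most $D$. Then there is a subcube, with $\theta$ times the side, on which either $\varphi\ge\|\varphi\|/2$ throughout or $\varphi\le-\|\varphi\|/2$ throughout.*

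Let $h\in(0,1]$, $\delta=h^{R+1}$, and $K\ge1$. A cube $W=[w-h,w]\times Q_0$ of side $h$ *separates $F_1$ from $F_2$ at level* $\alpha\in(0,1]$ if:

(a) $W\subset S(F_1)$, and either $W\subset S(F_2)$ or $F_2=0$ on $W$;

(b) $\alpha/2\le F_1\le\alpha$ and $F_1-F_2\ge K\delta$ on $W$.

For such a cube, put
$$\mu=\alpha^{-m}\max_{Q_0}\Pi_1(w|\cdot),\qquad t=\max_{j=1,2}\max_{Q_0}(w-\underline v_j),\qquad\bar f=\max_Wf_1,\qquad\gamma=\frac d{m(R+1)}.$$

**LEMMA A2:** *There is $K=K(d,R,I,M)$ such that, if $F_1,F_2\in\mathcal F(M)$ satisfy (7) and $W$ separates $F_1$ from $F_2$ at level $\alpha$, then*

$$2^{-m}h\le\mu\le t\le w,\qquad\alpha\le C\mu, \tag{A.2}$$

$$h^{2R+d+3}\le C\tau^2(t/\mu)^\gamma\{\alpha h+\mu^2(\bar f+h^R)\}. \tag{A.3}$$

PROOF OF PROPOSITION 2: Let $h=C_*h_\tau$, where $C_*$ is chosen in Step 1. Since $\tau\le c$, we may assume that $h$ is small. Put $v^*=M+\delta^{-1/p}$. We refer to the last assertion of the proposition as the *restricted case*.

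*Step 1: No cube with $w\le v^*+1$ separates one structure from the other.* In the restricted case, we claim this only for levels $\alpha\ge\alpha_0/2$. By symmetry, suppose that such a cube separates $F_1$ from $F_2$.

First let $w\le2M$. By (A.2), the right side of (A.3) is at most $C\tau^2(t/\mu)^\gamma\mu^2$. This is at most $C\tau^2$ in each of the three cases:

- If $\gamma\le2$, then $(t/\mu)^\gamma\mu^2\le t^2\le4M^2$.
- If both structures are in $\mathcal F^+(M)$, then $f_j\ge1/(2M)$ within distance $1/(2M^2)$ above $\underline v_j$. Hence $F_j(w|x)\ge c(w-\underline v_j(x))$, so that $t\le C\alpha\le C\mu$.
- If $\alpha\ge\alpha_0/2$, then $\mu\ge c$.

Now let $w>2M$. Then $\bar v_1=\infty$ and $\Pi_1(w|x)\ge2^{-m}(w-M)$, so $cw\le\mu\le t\le w$. Since $F_1\ge F_2$ on $W$, Assumption A3 for either structure gives $1-F_1(u|x)\le Cw^{-p}$ for $u\ge w-h$ and $x\in Q_0$. Apply (A.1) to $1-F_1$ on $[u,u+\ell]$ with $\ell=w^{-p/(R+1)}$, and use $w\le C\delta^{-1/p}$ to bound $h^R$. This gives

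$$\bar f+h^R\le Cw^{-pR/(R+1)}. \tag{A.4}$$

The right side of (A.3) is therefore at most $C\tau^2(1+w^{2-pR/(R+1)})\le C\tau^2h^{-\kappa}$.

In both ranges of $w$ we obtain $h^{2R+d+3+\kappa}\le C\tau^2$, with $C$ independent of $C_*$. This is false when $C_*$ is large.

*Step 2: For each $x$, the sections of the two domains overlap in an interval of length at least $1/(4M)$.* Each section has length at least $1/M$. If the claim fails, then after relabeling $\bar v_1(x)<\underline v_2(x)+1/(4M)$. A median $v'\le M$ of $F_1(\cdot|x)$ is at distance at least $1/(2M)$ from both $\underline v_1(x)$ and $\bar v_1(x)$. Hence $v'<\underline v_2(x)-1/(4M)$. For small $h$, a cube of side $h$ containing $(v',x)$ lies in $S(F_1)$, and on it $F_2=0$ and $1/3\le F_1\le2/3$. This cube is separating, contrary to Step 1.

*Step 3: For a large constant $K'$, $|F_1-F_2|\le K'\delta$ at every $(v_0,x_0)\in S(F_1)\cap S(F_2)$ with $v_0\le v^*$.* In the restricted case, we claim this only where $\max(F_1,F_2)\ge3\alpha_0/4$.

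Suppose that the bound fails at $(v_0,x_0)$. By Step 2, the common section extends at least $1/(8M)$ on one side of $v_0$. We treat the upper side, the other being symmetric. Put $h_1=h/\theta^2$ and
$$W_0=[v_0+(dM+1)h_1,\ v_0+(dM+2)h_1]\times Q,$$
where $Q\subset\mathcal X$ is a cube of side $h_1$ containing $x_0$. Finite boundaries are $dM$-Lipschitz in the maximum norm. Hence, for small $h$, the convex hull of $W_0$ and $(v_0,x_0)$ lies in both domains.

The Taylor polynomial $T$ of degree $R$ of $F_1-F_2$ at $(v_0,x_0)$ is therefore within $C\delta$ of $F_1-F_2$ on $W_0$. After rescaling by $h_1$, equivalence of norms on polynomials gives
$$\max_{W_0}|T|\ge c|T(v_0,x_0)|\ge cK'\delta.$$
For large $K'$, Lemma A1 gives a subcube $W_1$ of side $\theta h_1$ on which, after relabeling, $F_1-F_2\ge cK'\delta\ge K\delta$. On $W_1$, the function $F_1$ is at least $cK'\delta$ and is within $C\delta$ of a polynomial. A second application of Lemma A1 gives a cube of side $h$ on which $\alpha/2\le F_1\le\alpha$, where $\alpha=\max_{W_1}F_1$.

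This cube is separating and lies within $Ch$ of $(v_0,x_0)$. So $w\le v^*+1$, and in the restricted case $\alpha\ge\alpha_0/2$. This contradicts Step 1.

*Step 4: Conclusion.* Fix $x$. By continuity, the bound of Step 3 holds at $v^-=\max_j\underline v_j(x)$ and at $v^+=\min\{\bar v_1(x),\bar v_2(x),v^*\}$. At $v^-$ one of the $F_j$ is zero, so both are at most $C\delta$ on $(-\infty,v^-]$. At $v^+$ one of the $1-F_j$ is at most $M\delta$, so both are at most $C\delta$ on $[v^+,\infty)$. Hence $|F_1-F_2|\le C\delta$ everywhere. In the restricted case only the argument at $v^+$ is used, and the bound holds in the common domain wherever $\max(F_1,F_2)\ge3\alpha_0/4$.

By Step 2, each point of the common section lies in an interval of length $h$ contained in that section. Applying (A.1) to $F_1-F_2$ on this interval gives $|f_1-f_2|\le Ch^R$ at the points claimed. *Q.E.D.*

## APPENDIX B: PROOFS OF STATISTICAL PROPERTIES

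### B.1. *The Lower Bound*

We use Theorem 2.5 of Tsybakov (2009). Suppose that hypotheses $0,1,\dots,N$, with $N\ge2$, are pairwise at distance at least $2z$ in some semidistance. Suppose also that the Kullback–Leibler divergence of each from hypothesis $0$ is at most $a\log N$, where $0<a<1/8$. Then, under one of the hypotheses, any estimator errs by at least $z$ with probability at least
$$\frac{\sqrt N}{1+\sqrt N}\Big(1-2a-\sqrt{\frac{2a}{\log N}}\Big).$$
This exceeds $1/2$ when $a$ is a small absolute constant.

PROOF OF THEOREM 1: Let $h=h_L^*$, $\delta=h^{R+1}$, $\underline v=0$, and $\bar v=\infty$.

*Step 1: The base distribution.* Let $F_*$ be a distribution function on $[0,1]$ with $F_*(0)=0$ that is $C^\infty$ on $[0,\infty)$ and has a positive density on $[0,1)$.

If $\kappa=0$, take $F_0=F_*$ and $\bar f=\mu=1$. Choose at least $c/h$ disjoint *windows* $J$ of length $h$ in a fixed compact subinterval of $(0,1)$ on which $F_*>\alpha_0$.

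If $\kappa>0$, take $\bar f=h^R$, $\mu=\delta^{-1/p}$, and
$$F_0(v)=(1-\delta)F_*(v)+\delta\,\Psi\Big(\frac{v-\mu}{3h}\Big).$$
Here $\Psi$ is a $C^\infty$ distribution function on $\mathbb R$ whose density is positive exactly on $(0,1)$. Use the single window $J=[\mu+h,\mu+2h]$.

In both cases $\bar f\mu^2=h^{-\kappa}$ and $h^R\le\bar f\le1$. On each window, $F_0$, $f_0/\bar f$, and $\Pi_0/\mu$ are bounded above and away from zero.

*Step 2: The alternatives.* Let $\varphi$ be $C^\infty$ with support in $(0,1)$ and $\varphi'(1/2)=0\ne\varphi''(1/2)$. Let $\omega$ be $C^\infty$ with support in $(0,1)^d$ and equal to one at the center. Choose at least $ch^{-d}$ cubes $x_0+[0,h]^d\subset\mathcal X$ with disjoint interiors. For each pair $k$ consisting of a window $J=[v_0,v_0+h]$ and such a cube, define $F_k$ by
$$F_k^m=\Pi_k',\qquad\Pi_k(v|x)=\Pi_0(v)+\varepsilon h^{R+2}\varphi\Big(\frac{v-v_0}h\Big)\omega\Big(\frac{x-x_0}h\Big).$$
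If $d=0$ and $\kappa>0$ there is only one pair, and we use the two alternatives given by $\pm\varepsilon$.

For small $\varepsilon$, the density $f_k$ is positive on $J$, and the derivatives of $F_k-F_0$ up to order $R+1$ are at most one in absolute value. Outside $J$, $F_k=F_0$. When $\kappa>0$, we have $1-F_k\le\mu^{-p}$ on $[1,\infty)$ and $F_k=1$ beyond $\mu+3h$. So in both cases, for large $M$, all the hypotheses are in $\mathcal F^+(M)$ and satisfy A3.

Any two of the densities differ by at least $c\varepsilon h^R$ at the center of a perturbed cube. At these centers every $F_k$ equals $F_0$, which exceeds $\alpha_0$. Any two of the distribution functions differ somewhere by at least $c\varepsilon h^{R+1}$.

*Step 3: The divergences.* Fix $x$. Outside $J$, both $F_k=F_0$ and $\Pi_k=\Pi_0$, so $s_k=s_0$. The two strategies map $J$ onto the same interval $J'$, and the bid laws agree outside $J'$. Let $\xi_k$ and $\xi_0$ be the inverse strategies on $J'$.

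On $J$, (1) gives $|s_k-s_0|\le C\varepsilon\mu\delta$, and (2) gives $s_0'\ge c\mu\bar f$. Hence $|\xi_k-\xi_0|\le C\varepsilon\delta/\bar f$. For $v\in J$ and $b\in J'$, the difference $v-b$ is of exact order $\mu$. By Proposition 1(ii),
$$G_k(b|x)^m=\min_{v\in J}\frac{\Pi_k(v|x)}{v-b},\qquad b\in J',$$
and likewise for $G_0$. So $|G_k/G_0-1|\le C\varepsilon\delta h/\mu$. Since $g_k=G_k/\{m(\xi_k-b)\}$,
$$|g_k/g_0-1|\le\frac{C\varepsilon\delta}{\bar f\mu}\quad\text{on }J'.$$

The interval $J'$ has probability at most $C\bar fh$. The chi-square divergence for one bid is thus at most $C\varepsilon^2h^{2R+3}/(\bar f\mu^2)$, and it is zero unless $x$ lies in a cube of volume $h^d$. The Kullback–Leibler divergence for the sample is therefore at most $C\varepsilon^2Lh^{2R+d+3+\kappa}$.

If $d\ge1$ or $\kappa=0$, this bound is $C\varepsilon^2\log L$, and $N\ge c/h$. Otherwise it is $C\varepsilon^2$, and $N=2$. For small $\varepsilon$, the cited theorem gives the result. *Q.E.D.*

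### B.2. *Sampling Error*

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi (2005, Theorem 5.1)). Let $P_n$ be the empirical distribution of $n$ i.i.d. draws from $P$, and suppose that $\mathcal A$ picks out at most $\mathbb S$ subsets of any $2n$ points. Then
$$\Pr\Big(\sup_{A\in\mathcal A}\frac{|P_n(A)-P(A)|}{\sqrt{\max\{P_n(A),P(A)\}}}>z\Big)\le8\,\mathbb S\,e^{-nz^2/4}.$$
The supremum is at least $\rho(P_n,P)$.

PROOF OF PROPOSITION 3: Rectangles have VC dimension $2d$, and each type of polynomial inequality has VC dimension at most $2\binom{d+D}d$. By Sauer's lemma, $\mathbb S\le8(2L+1)^{N_0}$ for $n=L$.

Let $P$ be the law of $(B_{il},X_l)$, let $Z=\rho(\hat P,P)$, and put $z=\tau_L/4$. For each $i$ the pairs $(B_{il},X_l)$ are i.i.d. By the triangle inequality in $\ell^2$, $Z$ is at most the largest of the $I$ corresponding distances. Hence
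$$\Pr(Z>z)\le64I(2L+1)^{N_0}L^{-N_0-5}\le L^{-4}$$
for large $L$.

Let $\mathbf X=(X_1,\dots,X_L)$. Since $P_F(A)=E[\hat P(A)|\mathbf X]$, the conditional triangle inequality in $L^2$ gives
$$\rho(P_F,P)^2\le E[Z^2|\mathbf X]\le z^2+\Pr(Z>z|\mathbf X).$$
The last term exceeds $1/L$ with probability at most $L^{-3}$. So, with probability at least $1-L^{-2}$, both $Z\le z$ and $\rho(P_F,P)\le2z$. This gives the first claim. Taking $A=[0,\infty)\times Q$ gives $\mathrm{vol}(Q)/M\le2\hat\nu(Q)+2z^2$, and hence the second. *Q.E.D.*

### B.3. *Removing the Logarithm*

PROOF OF THEOREM 3: Put $\delta_*=(h_L^*)^{R+1}$, so that $\tau_L=o(\delta_*)$. In the construction of the estimator, replace $\mathcal F(k)$ by its subset satisfying A3 with constant $k$. Accept $F'$ if (6) holds and, for all $a<b$,

$$|\hat P(a,b]-P_{F'}(a,b]|\le2\lambda\sqrt{\frac{\hat P(a,b]+\delta_*}L\,\log\Big(2+\frac{\hat P(a,\infty)}{\delta_*}\Big)}. \tag{B.1}$$

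The constant $\lambda\ge1$ is chosen below.

*Step 1: The true structure satisfies (B.1) with $\lambda$ in place of $2\lambda$.* Write the $n=IL$ bids as $\mathsf b(1-U_i)$, with the $U_i$ i.i.d. uniform. Let $N=\lceil1/\delta_*\rceil$, and consider a block $[i/N,j/N]$ of length $q$, where $0\le i<j\le N$.

Apply Bernstein's inequality to the number of points in the block. Conditionally on that number, apply the Dvoretzky–Kiefer–Wolfowitz inequality to those points. For $z^2\le nq$, it follows that the empirical and true masses of all subintervals of the block differ by at most $z\sqrt{q/n}$, except with probability $4e^{-cz^2}$.

Take $z^2=\lambda_0^2\log(2+j)$, which is admissible for large $L$. The total failure probability is at most $4\sum_jj(2+j)^{-c\lambda_0^2}$, which is below $\varepsilon/2$ for large $\lambda_0$.

A bid interval $(a,b]$ corresponds to a subinterval of a block with $q\le P_F(a,b]+2\delta_*$ and $j\le1+NP_F(a,\infty)$. On the event of Proposition 3, $|\hat P-P_F|\le2\tau_L\le\delta_*$ on intervals. The claim therefore holds with $\lambda$ an absolute multiple of $\lambda_0$, on an event of probability at least $1-\varepsilon$. As in the proof of Theorem 2, the selected structures then satisfy A2 and A3 with constant $M$.

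*Step 2: Stability.* It suffices to prove Step 1 of Proposition 2 for two such accepted structures, with $h=C_*h_L^*$ and $\tau=2\tau_L$. Steps 2–4 of that proof are unchanged. Separating cubes with $w\le2M$ are excluded as before, because $h^{2R+3}/\tau^2\to\infty$.

Let $2M<w\le v^*+1$, and use the notation of the proof of Lemma A2 in Appendix C. Now $\alpha\ge1/2$, $\nu(Q)=1$, and $\tau=o(\delta)$, so (C.4) is false. Hence Case 2 applies and $P_1(A^-)\ge c\alpha$. By (C.6),
$$c\delta h\le(P_1-P_2)\psi+(P_2-P_1)\chi .$$

By (C.7), the last term is at most $2\tau(b^--a)\le Cwq\tau$. This is at most $Cw\sqrt{q/L}$, because $q\log L\to0$.

The function $\psi$ is a mixture, of mass at most $Cw$, of indicators of subintervals of $(a,b^-]$. By (C.5), $\psi\ge\mu/8$ on that interval. Therefore
$$P_2(a,b^-]\le8P_2\chi/\mu\le Cq,\qquad P_2(a,\infty)\le1-F_2(w')\le Cw^{-p}.$$
Put $y=w^{-p}/\delta_*$, so that $y\ge c$. Applying (B.1) to both structures gives
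$$\delta^2h^2\le C\lambda^2w^2q\,\frac{\log(2+y)}L .$$

By (A.4), $w^2q\le Ch\,(h_L^*)^{-\kappa}y^{-\kappa/(R+1)}$. The function $y^{-\kappa/(R+1)}\log(2+y)$ is bounded for $y\ge c$. Hence $h^{2R+3}\le C\lambda^2(h_L^*)^{2R+3}$, which is false for large $C_*$. *Q.E.D.*

### B.4. *Binding Reservation Price*

PROOF OF THEOREM 4: Propositions 1 and 3 and the continuity argument of Appendix A.1 allow an atom at zero. Structures in $\mathcal F^r(M)$ are Lipschitz on $[0,\infty)\times\mathcal X$.

In Lemma A2, only the bound $\alpha\le C\mu$ may fail. The proof of (A.3) uses it only to control the Taylor error of $u-\underline v_j(x)$, and that error is now zero. So (A.3) still holds. Moreover, $t=w$ and $\mu\ge M^{-m}w$, so $t/\mu\le C$. For $w\le2M$ the right side of (A.3) is then at most $C\tau^2$, whatever $d$ is. The argument for $w>2M$ is unchanged. This proves Step 1 of Proposition 2.

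Step 2 holds by the definition of $\mathcal F^r(M)$. Steps 3 and 4 are unchanged, except that no extension below zero is needed. The proofs of Theorems 2(i) and 3 now apply. For Theorem 1, replace $F_*$ by $(1+F_*)/2$ on $[0,\infty)$. *Q.E.D.*

## APPENDIX C: PROOFS OF LEMMAS

PROOF OF LEMMA A1: Let $T$ be the polynomial, so that $\|T\|\ge\frac78\|\varphi\|$. By Markov's inequality, there is a subcube of relative side $\theta$, containing a maximizer of $|T|$, on which $T$ has constant sign and $|T|\ge\frac57\|T\|$. There $\varphi$ has the same sign, and $|\varphi|\ge(\frac58-\frac18)\|\varphi\|$. *Q.E.D.*

PROOF OF LEMMA A2: For $x\in Q_0$ we have $h(\alpha/2)^m\le\Pi_1(w|x)\le t\alpha^m$. Since $f_1\le M$, we also have $F_1(\cdot|x)\ge\alpha/4$ on $[w-\alpha/(4M),w]$. These facts give (A.2).

Put $\epsilon=\delta/\alpha\le1/K$ and $\bar\Pi=\mu\alpha^m$. We take $K$ large. The constants below do not depend on it.

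*Step 1: Approximation in $x$.* Let $\eta=h(\mu/t)^{1/(m(R+1))}\le h$. Let $Q_1\subset Q_0$ be a cube of side $\eta$ containing a maximizer of $\Pi_1(w|\cdot)$. Put $\lambda=\alpha(\mu/t)^{1/m}$, so that $\eta^{R+1}=\epsilon\lambda$ and $t\lambda^m=\bar\Pi$.

Fix $u\in[w-h,w]$. If $W\subset S(F_j)$, then
$$\Pi_j(u|x)=(u-\underline v_j(x))\int_0^1\varphi_y(x)^m\,dy,\qquad\varphi_y(x)=F_j\big((1-y)u+y\underline v_j(x)\,\big|\,x\big)\in[0,\alpha].$$
The derivatives of $\varphi_y$ up to order $R+1$ are bounded by $C$. Define $\tilde\Pi_j(u|\cdot)$ by replacing $\varphi_y$, and the factor $u-\underline v_j$, by their Taylor polynomials of degree $R$ at the center of $Q_1$. This is a polynomial of degree at most $D$.

On $Q_1$, the error in $\varphi_y^m$ is at most $C\epsilon\lambda(\varphi_y+\lambda)^{m-1}\le C\epsilon(\varphi_y^m+\lambda^m)$. The error in $u-\underline v_j$ contributes at most $C\delta\alpha^m\le C\epsilon\bar\Pi$, by (A.2). Hence

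$$|\tilde\Pi_j-\Pi_j|\le C\epsilon(\Pi_j+\bar\Pi)\quad\text{on }[w-h,w]\times Q_1. \tag{C.1}$$

If $F_2=0$ on $W$, this holds with $\tilde\Pi_2=0$. Similarly, the Taylor polynomial $\tilde F_1(u|\cdot)$ of degree $R$ is within $C\epsilon\alpha$ of $F_1(u|\cdot)$, and so is positive on $Q_1$. All these polynomials depend continuously on $u$.

By (C.1) and Lemma A1, $\Pi_1(w|\cdot)\ge\bar\Pi/2$ on a cube $Q_2\subset Q_1$ of side $\theta\eta$. Put $w'=w-2^{-m-4}h$ and $J=[w',w]$, so that $w-w'\le\mu/16$. On $J\times Q_2$,

$$\bar\Pi/4\le\Pi_1\le\bar\Pi,\qquad\mu/4\le u-s_1(u,x)\le2^m\mu. \tag{C.2}$$

On the same set, the function $\sigma=u-\tilde\Pi_1/\tilde F_1^m$ therefore satisfies

$$|\sigma-s_1|\le\Delta\equiv C_1\epsilon\mu \tag{C.3}$$

for a constant $C_1\ge1$. Take $K\ge32C_1$, so that $\Delta\le\mu/32$. For fixed $u$, comparing $b$ or a constant with $\sigma(u,x)$ plus a constant gives an inequality of the form allowed in $\mathcal A$.

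*Step 2: Two cases.* Let $\Gamma=\Pi_1(w|\cdot)-\Pi_2(w|\cdot)$ on $Q_2$. By (C.1), $\Gamma$ is within $C\epsilon(\|\Gamma\|+\bar\Pi)$ of a polynomial. Choose $C_2\ge8C_1+1$ so large that, for large $K$, Lemma A1 applies whenever $\|\Gamma\|\ge2C_2\epsilon\bar\Pi$. Then there is a cube $Q\subset Q_2$ of side at least $\theta^2\eta$ on which one of the following holds throughout:
$$\text{Case 1: }\ \Gamma\ge C_2\epsilon\bar\Pi;\qquad\qquad\text{Case 2: }\ \Gamma\le2C_2\epsilon\bar\Pi.$$

From now on $x\in Q$, and we often omit it. Put
$$b^\pm=\sigma(w,x)\pm\Delta,\qquad A^+=\{x\in Q,\ b\le b^+\}.$$
Then $s_1(w)-2\Delta\le b^-\le s_1(w)\le b^+\le s_1(w)+2\Delta$. In particular $G_1(b^+)\ge F_1(w)$, so $P_1(A^+)\ge\alpha\nu(Q)/2$.

*Step 3: Case 1.* By (C.2), $\Pi_2(w)\le(1-C_2\epsilon)\Pi_1(w)$ and $w-b^+\ge(1-8C_1\epsilon)(w-s_1(w))>0$. Proposition 1(ii) gives
$$G_2(b^+)^m\le\frac{\Pi_2(w)}{w-b^+}\le(1-\epsilon)F_1(w)^m\le(1-\epsilon)G_1(b^+)^m.$$
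If $F_2(w)=0$, the first inequality holds because all bids under $F_2$ are at least $w$. Integrating over $Q$ gives $P_2(A^+)\le(1-\epsilon)^{1/m}P_1(A^+)$. So $\tau\ge c\epsilon\sqrt{\alpha\nu(Q)}$, that is,

$$\nu(Q)\le C\tau^2\alpha/\delta^2. \tag{C.4}$$

*Step 4: In Case 2 the strategies are separated.* The difference $\Pi_1-\Pi_2$ increases on $J$. Hence $\Pi_2\ge(1-8C_2\epsilon)\Pi_1>0$ on $J$, and in particular $F_2>0$ there. Also $F_2^m\le(1-K\epsilon)F_1^m$. Consequently
$$u-s_2(u)\ge\{1+(K-8C_2)\epsilon\}(u-s_1(u)),\qquad u\in J.$$
For $K\ge8C_2+24C_1$, this gives $s_2\le s_1-6\Delta$. The function $\sigma^-=\sigma-5\Delta$ therefore satisfies $s_2\le\sigma^-\le s_1-4\Delta$ on $J\times Q$.

Put $a=\sigma^-(w',x)$ and $A^-=\{x\in Q,\ b\le a\}$. By (C.2) and (C.3), there is a constant $C_3$ such that

$$w'-C_3\mu\le a<b^-<b^+\le w'-\mu/8. \tag{C.5}$$

Define a pseudo value $\zeta$ and two nonnegative test functions by
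$$\zeta(b,x)=w'+\int_J\mathbb 1(\sigma^-(u,x)<b)\,du,$$
$$\psi=m(\zeta-b)\,\mathbb 1(x\in Q,\ a<b\le b^-),\qquad\chi=\mathbb 1(x\in Q)\int_a^{b^-}\mathbb 1(b\le y)\,dy.$$
We claim that

$$P_2\psi\le P_2\chi,\qquad P_1\psi\ge P_1\chi+c\epsilon hP_1(A^-). \tag{C.6}$$

Under $F_2$, the inequality $B>\sigma^-(u)$ implies $V>u$. So $\zeta(B)\le V$ on $\{B>a\}$, and Proposition 1(iii) gives the first inequality.

Under $F_1$, Proposition 1(i) shows that, almost surely on $\{B\le b^-\}$, we have $V\le w$ and hence $V\le w'+\int_J\mathbb 1(s_1(u)<B)\,du$. On that event, therefore,
$$\zeta(B)-V\ge\int_J\mathbb 1(\sigma^-(u)<B\le s_1(u))\,du.$$
For $u\in J$, the interval $(b_1,b_2]=(s_1(u)-4\Delta,\ s_1(u)-2\Delta]$ lies in both $(\sigma^-(u),s_1(u)]$ and $(a,b^-]$. By Proposition 1(ii) and (C.2),
$$G_1(b_2)-G_1(b_1)\ge G_1(b_1)\Big\{\Big(\frac{u-b_1}{u-b_2}\Big)^{1/m}-1\Big\}\ge c\epsilon G_1(a).$$
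Integrate over $u\in J$ and $x\in Q$. The equality case of Proposition 1(iii), which applies because $b^-\le s_1(w)$, then gives the second inequality in (C.6).

*Step 5: The separation is detectable.* Let $Y=[w'-C_3\mu,w']$. For $x\in Q$,
$$\psi=m\int_Y\mathbb 1(a<b\le b^-,\ b\le y)\,dy+m\int_J\mathbb 1(a<b\le b^-,\ \sigma^-(u)<b)\,du,$$
$$\chi=\int_Y\mathbb 1(a<y\le b^-,\ b\le y)\,dy.$$
Both functions are thus mixtures of indicators of sets in $\mathcal A$, with mass at most $C\mu$. Applying (5) to each, and using $P_2\psi\le P_2\chi$, gives $\sqrt{P_1\psi}\le\sqrt{P_1\chi}+C\tau\sqrt\mu$.

Put $q=\bar fh+\delta$. By (2) and (C.2), $s_1'\le C\mu\bar f/\alpha$ on $J$. Since also $G_1(b^-)\le\alpha$,

$$b^--a\le s_1(w)-s_1(w')+6\Delta\le C\mu q/\alpha,\qquad P_1\chi\le C\mu q\,\nu(Q). \tag{C.7}$$

Together with (C.6), these bounds yield

$$\epsilon hP_1(A^-)\le C\tau\mu\sqrt{q\,\nu(Q)}+C\tau^2\mu. \tag{C.8}$$

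It remains to bound $P_1(A^-)$ from below. Since $s_2(w')\le a<b^+$, Proposition 1(ii) gives $(w'-a)G_2(a)^m\ge(w'-b^+)G_2(b^+)^m$. By (C.5), $P_2(A^-)\ge cP_2(A^+)$. Two applications of (7) then give
$$\sqrt{P_1(A^-)}\ge c\sqrt{\alpha\nu(Q)}-2\tau.$$
So either $\alpha\nu(Q)\le C\tau^2$ or $P_1(A^-)\ge c\alpha\nu(Q)$. The first alternative implies (C.4), because $\delta\le\alpha$. Under the second, (C.8) gives
$$\nu(Q)\le C\tau^2\Big\{\frac{\mu^2q}{\delta^2h^2}+\frac\mu{\delta h}\Big\}\le C\tau^2\frac{\mu^2q}{\delta^2h^2},$$
where we used $q\ge\delta$ and $\mu\ge2^{-m}h$.

*Step 6: Conclusion.* In every case,
$$\nu(Q)\le C\tau^2\delta^{-2}(\alpha+\mu^2q/h^2).$$
Since $\alpha\ge\delta^2$, the second part of (7) gives the same bound for $\mathrm{vol}(Q)$. Finally, $\mathrm{vol}(Q)\ge(\theta^2\eta)^d=ch^d(\mu/t)^\gamma$. Multiplying by $\delta^2h(t/\mu)^\gamma$ gives (A.3). *Q.E.D.*
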